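# Near-Optimal Hamiltonian Learning from One Initial State, and an $n^3$ Law for Gene Regulatory Network Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Sohail, Sudharshan, Pradhan and Rao model single-cell expression data as fixed local measurements of one quantum state that evolves under an unknown Hamiltonian. Their recovery theorem assumes a strongly convex loss and a floor $p_{\min}$ on all outcome probabilities. For $n$ genes, its sample requirement contains the factor $p_{\min}^{-4}\ge 256^n$. We remove both assumptions and show that their estimator converges at the parametric rate in the total number of cells, up to logarithms, whenever the model is identifiable. For local Hamiltonians and product initial states, we give a polynomial-time estimator. For pure product states and bounded local strength, it is minimax optimal up to logarithms. For gene networks of bounded regulatory strength, Euclidean error $\epsilon$ takes $\tilde\Theta(n^3/\epsilon^2)$ cells from the best pure product state. A mixed product state needs only $\tilde\Theta(n^2/\epsilon^2)$ cells, which is optimal among all initial states. From the uniform superposition, no number of cells suffices in the worst case.

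## I. Introduction

Inferring a gene regulatory network (GRN) means finding the strength, sign and direction of each interaction between genes. Single-cell experiments give the analyst little control over the data, since each cell is read once and its position along the developmental trajectory is not chosen. The quantum Hamiltonian-based gene expression model (QHGM) of Sohail et al. [1] reflects these constraints. One initial state evolves under a Hamiltonian with $c$ unknown weights. It is observed through a fixed local informationally complete POVM (IC-POVM) at $N_t$ random pseudotimes, with $N_c$ cells per pseudotime bin.

The main theorem of [1] concerns the minimizer $\widehat w$ of the empirical negative log-likelihood. It makes two assumptions:

- **(A1)** The expected loss is $\mu_0$-strongly convex on the parameter ball.
- **(A2)** Every outcome has probability at least $p_{\min}>0$, for all times and weights.

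Let $\Gamma$ be the Lipschitz constant defined in (2) below. Up to logarithms, the proof in [1] shows that

$$
N_t,\,N_c\gtrsim \frac{c\,\Gamma^4}{\mu_0^2\,p_{\min}^4}
\quad\Longrightarrow\quad
\|\widehat w-w^*\|^2\lesssim\frac{\Gamma^2}{\mu_0^2\,p_{\min}^2\,N_c}. \tag{1}
$$

There are at least $4^n$ outcomes, so $p_{\min}\le4^{-n}$. Also $\mu_0\le4\Gamma^2$ (see Methods). The requirement in (1) is therefore exponential in $n$. Moreover, the error bound does not decrease with $N_t$, and (A1) is not verified for the QHGM.

Stronger guarantees are known when the learner can vary the input state. Short-time methods reconstruct local Hamiltonians from many product inputs [2]–[5]. Zhou and Gong obtain the optimal total evolution time without control [6], and random product inputs also allow learning at long times [7]. The closest work is that of Gong, Ma, Chen, Cotler and Huang [8]. They learn generic Hamiltonians with polynomially many experiments from restricted families of inputs, and they treat a five-parameter lattice model from a single input. These results do not determine the cost of learning a network from one trajectory. Our contributions are as follows.

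**1. Recovery without convexity or a probability floor.** Under (A1) and (A2), we replace the powers of $1/p_{\min}$ in (1) by a logarithm, and $N_c$ by $N_tN_c$. Without these assumptions, identifiability alone gives the same rate in $N_tN_c$, up to logarithms (Theorem 1).

**2. Explicit rates and a polynomial-time estimator.** For local Hamiltonians and product initial states, one computable matrix $\Sigma$ governs the error. At bounded local strength, polylogarithmically many bins suffice (Theorem 2).

**3. Matching lower bounds.** The dependence on $\Sigma$ is optimal for every pure product state. The dependence on the interaction strength and time horizon is optimal in the worst case (Theorem 3).

**4. The sample complexity of the QHGM.** The network has about $n^2$ weights, yet every pure product state requires order $n^3/\epsilon^2$ cells. Equally spaced phases attain this bound up to logarithms, and dephasing the state saves a factor of $n$ (Theorem 4).

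Several of our tools are established ones. The likelihood analysis uses the bracketing method [9], [10]. Derivative estimation by polynomial fitting appears in [3], [4], and its stability at random points follows [11]. We use the roots-of-unity formula for cumulants [12] and Assouad's method [13]. Variance inequalities for short-time evolutions appear in [14] for Lipschitz observables. Our Proposition 4 instead bounds the covariance of all low-order cumulant statistics in operator norm, independently of $n$. Cumulants, and the invisibility of circulations in first-order data, also appear in [8].

## II. Main Results

This section has four subsections. They give the model, the polynomial-time estimator, the general sample-complexity bounds, and the application to gene networks.

### A. Statistical Model

We use the model of [1]. Consider $n$ qudits of dimension $d$, a known initial state $\rho_0$, and a Hamiltonian $H(w)=\sum_{a=1}^c w_aH_a$. The true weights $w^*$ lie in a known compact subset $\mathcal W$ of the ball $\mathcal W_B=\{w:\|w\|\le B\}$. Put $U_t(w)=e^{-\mathrm itH(w)}$ and $\rho_t(w)=U_t(w)\rho_0U_t(w)^\dagger$.

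Each qudit is measured with a fixed IC-POVM $\{\Lambda_m\}$. A cell observed at time $t$ is an outcome $\mathbf m=(m^{(1)},\dots,m^{(n)})$ with law

$$
p_{t,w}(\mathbf m)=\operatorname{tr}\big(\Lambda_{\mathbf m}\rho_t(w)\big),\qquad \Lambda_{\mathbf m}=\Lambda_{m^{(1)}}\otimes\cdots\otimes\Lambda_{m^{(n)}}.
$$

The times $t_1,\dots,t_{N_t}$ are i.i.d. on $(0,T]$. Unless stated otherwise they are uniform, as in the synthetic experiments of [1]. Each time contributes $N_c$ independent cells, and $N=N_tN_c$ is the total.

Let $\widehat w$ minimize the empirical negative log-likelihood over $\mathcal W$. For $\mathcal W=\mathcal W_B$, this is the estimator analyzed in [1]. For $\delta\in(0,1/2)$, define

$$
\Gamma=T\sqrt c\,\max_a\|H_a\|,\qquad \bar c=c\log\big(3+2\sqrt c\,B\Gamma N\big)+\log(1/\delta). \tag{2}
$$

**Definition 1 (Local product model).** The model is a *local product model of strength $J$* if $\rho_0=\bigotimes_j\rho^{(j)}$ and

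$$
H(w)=\sum_{1\le|S|\le k}H_S(w),\qquad \max_j\sum_{S\ni j}\|H_S(w)\|\le J\quad\text{for all }w\in\mathcal W.
$$

Here $H_S(w)$ is Hermitian, linear in $w$, and supported on the set of sites $S$. The factors $\rho^{(j)}$ may be mixed. No geometry or degree bound is imposed.

Fix a basis $\sigma_1,\dots,\sigma_{d^2-1}$ of the traceless Hermitian matrices, each of norm one. For qubits, take the Pauli matrices $X,Y,Z$. A *word* is a vector $\alpha\in\{0,\dots,d^2-1\}^n$, and $|\alpha|$ is the size of its support. Define

$$
E_\alpha=\bigotimes_{j\in\operatorname{supp}\alpha}\big(\sigma_{\alpha_j}-\operatorname{tr}(\rho^{(j)}\sigma_{\alpha_j})I\big).
$$

Define a real matrix $A$, with rows indexed by the words with $1\le|\alpha|\le k$, by

$$
(Av)_\alpha=\operatorname{tr}\big(\rho_0\,\mathrm i[H(v),E_\alpha]\big),\qquad \Sigma=A^\top A.
$$

Every factor of $E_\alpha$ has mean zero. Row $\alpha$ therefore involves only the terms $H_S$ with $S\supseteq\operatorname{supp}\alpha$.

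Throughout, $C$ denotes constants that depend only on $k$, $d$, the basis and the single-site POVM. The notation $\tilde O$ hides only such constants and logarithmic factors.

### B. A Polynomial-Time Estimator for Network Inference

Consider a local product model with $N_c\ge k$ and $\Sigma$ invertible. Set

$$
\tau=\min\{T,\,1/(8k^2J)\},\qquad q=\lceil k\log_2(2nN)\rceil. \tag{3}
$$

*1. Single-site statistics.* By informational completeness, choose real functions $f_l$ with $\sum_mf_l(m)\Lambda_m=\sigma_l$.

*2. Cumulant statistics.* Given $k$ cells $\mathbf m_1,\dots,\mathbf m_k$ from one bin, form the vector $V$ with entries

$$
V_\alpha=\frac1\ell\operatorname{Re}\prod_{j\in\operatorname{supp}\alpha}\ \sum_{r=1}^{\ell}\omega^rf_{\alpha_j}(m_r^{(j)}),\qquad \ell=|\alpha|,\quad\omega=e^{2\pi\mathrm i/\ell}.
$$

For $\ell=2$, this is the usual covariance estimate from two cells. Let $\bar V_i$ be the average of $V$ over $\lfloor N_c/k\rfloor$ disjoint groups in bin $i$.

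*3. Initial velocity.* Fit a polynomial of degree $q$ by least squares to the points $(t_i,\bar V_i)$ with $t_i\le\tau$. Let $\widehat y$ be its derivative at zero.

*4. Linear inversion.* Output $\widetilde w=\Sigma^{-1}A^\top\widehat y$.

For fixed $k$ and $d$, this takes a number of arithmetic operations polynomial in $n$, $c$ and $N$. It does not simulate the dynamics.

### C. Sample Complexity for Hamiltonian Parameter Recovery

The first theorem allows any Hamiltonian terms and any initial state, including an entangled one. Write $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ and $h_t(w)=h(p_{t,w},p_{t,w^*})$. Define

$$
\kappa=\min_{\|v\|=1}\sum_{\mathbf m}\big|\operatorname{tr}\big(\Lambda_{\mathbf m}[H(v),\rho_0]\big)\big|.
$$

**Theorem 1.** *Let $N_c\ge1$.*

*(a) Let the times have any distribution on $(0,T]$. Suppose that $\mathbb E_t\,h_t(w)^2\ge\mu\|w-w^*\|^2$ on $\mathcal W$ for some $\mu>0$. If $N_t\ge8\Gamma^2\bar c/\mu$, then with probability at least $1-2\delta$,*

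$$
\|\widehat w-w^*\|^2\le\frac{26\,\bar c}{\mu N}.
$$

*Assumptions (A1) and (A2) imply the hypothesis with $\mu=\mu_0/(4+2\log(1/p_{\min}))$.*

*(b) If $\kappa=0$, the model on $\mathcal W_B$ is not identifiable, and (A1) fails for every $w^*$. If $\kappa>0$, let $q_0=\lceil\log_2 2N\rceil$ and suppose $N_t\ge C(1+B\Gamma)q_0^2\log(q_0/\delta)$. Then with probability at least $1-2\delta$,*

$$
\|\widehat w-w^*\|^2\le\frac{Cq_0^6(1+B\Gamma)^3\,\bar c}{\kappa^2T^2N}.
$$

*One cell per bin is enough.* It is argued in [1] that recovery fails when $N_c=1$, however large $N_t$ is. Theorem 1 shows that it succeeds. Once there are enough bins, the error bound depends only on the total number of cells.

For local product models, we obtain bounds in terms of the computable matrix $\Sigma$.

**Theorem 2.** *Consider a local product model of strength $J$, with $q$ as in (3). Suppose $N_t\ge C(1+JT)q^2\log(q/\delta)$, and put*

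$$
R_N=\frac{q^6(1+JT)^3}{T^2N}.
$$

*(a) If $N\ge C(1+JT)q^2\bar c$, then for any $N_c\ge1$, with probability at least $1-2\delta$,*

$$
\|A(\widehat w-w^*)\|^2\le C\,\bar c\,R_N.
$$

*(b) If $N_c\ge k$ and $\Sigma$ is invertible, then with probability at least $1-\delta$ over the times,*

$$
\mathbb E\big[(\widetilde w-w^*)(\widetilde w-w^*)^\top\,\big|\,t_1,\dots,t_{N_t}\big]\preceq CR_N\,\Sigma^{-1}.
$$

*In particular, the conditional mean squared error is at most $CR_N\operatorname{tr}\Sigma^{-1}$.*

*Invertibility is necessary.* If $Av=0$, then $[H(v),\rho_0]$ is orthogonal to every $E_\alpha$, since words with $|\alpha|>k$ give zero automatically. These operators span all matrices, so $\kappa=0$.

The next theorem holds even for estimators that measure all $N$ copies of the system jointly.

**Theorem 3.** *(a) Consider a local product model with $\rho_0$ pure, $\Sigma$ invertible, and $0$ in the interior of $\mathcal W$. Let $N$ exceed a threshold depending on the model. For every estimator $w'$, there is $w^*\in\mathcal W$ such that, with probability greater than $1/3$,*

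$$
\|w'-w^*\|^2\ge\frac{\operatorname{tr}\Sigma^{-1}}{CT^2N}.
$$

*The same statement holds for the event $\|A(w'-w^*)\|^2\ge c/(CT^2N)$.*

*(b) For $1\le JT\le N$, there is a local product model of strength $J$ with $k=d=2$, $c=3$ and $C^{-1}I\preceq\Sigma\preceq CI$ in which the same statement holds for the event $\|w'-w^*\|^2\ge J^3T/(CN)$.*

*Optimality.* Up to logarithms, $R_N$ is $\max\{T^{-2},J^3T\}/N$. Thus both parts of Theorem 2 are optimal for every pure product state when $JT=O(1)$. Their growth with $JT$ cannot be improved in general.

### D. Application to Gene Regulatory Networks

The QHGM has $c=n(n-1)$ weights and the Hamiltonian

$$
H(w)=\sum_{i\ne j}w_{ij}\,\tfrac12(I-Z_i)\otimes Y_j.
$$

We use the parameter set

$$
\mathcal W_{B,J}=\Big\{w\in\mathcal W_B:\ \max_j\sum_{i\ne j}\big(|w_{ij}|+|w_{ji}|\big)\le J\Big\},
$$

which is the whole ball when $J\ge\sqrt{2n}\,B$. Define the *staggered* and *dephased* initial states by

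$$
\psi_{\rm st}=\bigotimes_{j=1}^n\Big(\cos\tfrac\pi8\,|0\rangle+e^{\mathrm i\pi j/n}\sin\tfrac\pi8\,|1\rangle\Big),\qquad
\rho_{\rm de}=\bigotimes_{j=1}^n\tfrac12\Big(I+\tfrac1{\sqrt2}Z\Big).
$$

The second is obtained from the first by drawing fresh uniform phases for each cell and not recording them.

*Euclidean recovery* means achieving $\|w'-w^*\|\le\epsilon$ with probability at least $2/3$ for every $w^*\in\mathcal W_{B,J}$. *Entrywise recovery* is defined in the same way with the maximum norm.

**Theorem 4.** *Let $n\ge6$ and $0<\epsilon\le\min\{B,J\}/120$. Put $M=1/(T\epsilon)^2$. The total number of cells satisfies the following bounds.*

| Initial state | Euclidean recovery | Entrywise recovery |
|---|---|---|
| Uniform superposition | impossible | impossible |
| Every pure product state | $\Omega(n^3M)$ | $\Omega(n^2M)$ |
| Staggered state | $\tilde O((1+JT)^3n^3M)$ | $\tilde O((1+JT)^3n^2M)$ |
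| Every state | $\Omega(n^2M)$ | $\Omega(M)$ |
| Dephased state | $\tilde O((1+JT)^3n^2M)$ | $\tilde O((1+JT)^3M)$ |

*The lower bounds allow any distribution of times on $(0,T]$ and any joint measurement. The upper bounds are attained in polynomial time with $\tilde O(1+JT)$ bins. For the dephased state, $\widehat w$ also attains the Euclidean bound.*

*Scaling with system size.* For $JT=O(1)$, the upper and lower bounds match up to logarithms. The cost of pure product states has a geometric cause. Such a state assigns an angle to each gene, and the edges $i\to j$ and $j\to i$ are hard to distinguish when the two angles are close. Among $n$ angles, many must lie within $O(1/n)$ of their neighbors.

*The default initial state.* The uniform superposition is suggested in [1] for use when no prior information is available. For this state $\kappa=0$, so (A1) is false for every true network.

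## III. Discussion

The choice of initial state changes the polynomial order of the sample complexity. For Euclidean recovery in the QHGM, classical variation between cells saves a factor of $n$ over every pure product state. For entrywise recovery, it reduces the dependence on $n$ from quadratic to polylogarithmic. At bounded strength, entangled inputs and joint measurements can save only logarithms beyond that.

Some questions remain open. We have not optimized the logarithms. The example in Theorem 3(b) is not a QHGM, so we do not know whether Theorem 4 needs the factor $(1+JT)^3$. On the whole ball with $B$ and $T$ fixed, our bounds place the Euclidean exponent for the best pure product state between $3$ and $9/2$. For the staggered state, Theorem 2(a) gives only $\tilde O(n^4M)$ for $\widehat w$, and the optimal bound uses $\widetilde w$. For general entangled states, $\kappa$ may be very small.

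The theorem in [1] also proves convexity of the empirical loss, as a step toward its error bound. We bypass that step and make no claim about convexity. Finally, the impossibility result for the uniform superposition is a worst-case statement. It does not exclude recovery of particular networks.

## IV. Methods

This section proves Theorems 1–4 from five propositions. The Appendix contains three standard lemmas and the proofs of the propositions.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. Let $\psi_0$ be a purification of $\rho_0$, and let $\psi_t(w)=U_t(w)\psi_0$. Define

$$
D_t(w,w')=\min_{\phi\in\mathbb R}\|\psi_t(w)-e^{\mathrm i\phi}\psi_t(w')\|.
$$

We have $\sqrt{p_{t,w}(\mathbf m)}=\|\Lambda_{\mathbf m}^{1/2}\psi_t(w)\|$, and $\sum_{\mathbf m}\|\Lambda_{\mathbf m}^{1/2}\chi\|^2=\|\chi\|^2$ for every vector $\chi$. These identities and Duhamel's formula give, for every real $\lambda$,

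$$
h(p_{t,w},p_{t,w+v})\le D_t(w,w+v)\le\int_0^t\|(H(v)-\lambda)\psi_s(w)\|\,ds. \tag{4}
$$

With $\lambda=0$, the right side is at most $\Gamma\|v\|$. Under (A2), the second derivative of the expected loss at $w^*$ in direction $v$ is the Fisher information $4\lim_{\beta\to0}\beta^{-2}\,\mathbb E_th_t(w^*+\beta v)^2$. Hence $\mu_0\le4\Gamma^2$, as claimed in the Introduction.

### A. Proof of Theorem 1

*Proof Outline.* We first show that $\widehat w$ fits the true outcome laws in Hellinger distance at the sampled times. This needs no assumptions. Part (a) converts the fit into parameter error through the growth hypothesis. Part (b) uses the derivative at time zero, which is exactly linear in the weights.

Let $\eta=1/(\sqrt c\,\Gamma N)$, and let $\mathcal N$ be a maximal $\eta$-separated subset of $\mathcal W$. The volume bound gives $|\mathcal N|\le(1+2B/\eta)^c\le\delta e^{\bar c}$. Let $\widehat u\in\mathcal N$ be a point within distance $\eta$ of $\widehat w$.

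**Proposition 1.** *For any fixed times, with probability at least $1-\delta$,*

$$
\frac1{N_t}\sum_ih_{t_i}(\widehat u)^2\le\frac{6\bar c}N\qquad\text{and}\qquad\frac1{N_t}\sum_ih_{t_i}(\widehat w)^2\le\frac{14\bar c}N.
$$

**Proposition 2.** *Take any $\tau\in(0,T]$ and any integer $q\ge1$. Put $\nu=N_t\tau/T$ and $K=4(q+1)^6T/\tau^3$. Suppose $\nu\ge8(q+1)^2\log((q+1)/\delta)$. Then, with probability at least $1-\delta$, the following holds for every set $\mathcal B$ of at most $\nu/(4(q+1)^2)$ indices.*

*There are real weights $b_i$, supported on $\{i\notin\mathcal B:t_i\le\tau\}$, with $\sum_ib_i^2\le K/N_t$. If a function $F$ with values in a normed space is within $\varepsilon_0$ of its degree-$q$ Taylor polynomial at zero throughout $[0,\tau]$, then*

$$
\Big\|F'(0)-\sum_ib_iF(t_i)\Big\|\le\sqrt K\,\varepsilon_0. \tag{5}
$$

*The weights are those of the derivative at zero of the least-squares polynomial fit.*

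*Part (a).* We may assume $\mathcal W\ne\{w^*\}$, so that $\mu\le\Gamma^2$ by (4). For $u\in\mathcal N\setminus\{w^*\}$, the variables $h_{t_i}(u)^2/\|u-w^*\|^2$ are independent, lie in $[0,\Gamma^2]$, and have mean at least $\mu$. By Lemma 1 and a union bound, their average exceeds $\mu/2$ for every such $u$, except with probability $|\mathcal N|e^{-N_t\mu/(8\Gamma^2)}\le\delta$.

Proposition 1 now gives $\|\widehat u-w^*\|^2\le12\bar c/(\mu N)$. Since $\eta^2\le1/(\mu N)$ and $\bar c\ge1$, we obtain $\|\widehat w-w^*\|^2\le26\bar c/(\mu N)$.

Finally, $w^*$ minimizes the expected loss $L$. Under (A1) and (A2), Lemma 2(i) gives

$$
\frac{\mu_0}2\|w-w^*\|^2\le L(w)-L(w^*)=\mathbb E_t\,\mathrm{KL}(p_{t,w^*}\|p_{t,w})\le\Big(2+\log\frac1{p_{\min}}\Big)\mathbb E_th_t(w)^2.
$$

*Part (b).* If $\kappa=0$, informational completeness gives $v\ne0$ with $[H(v),\rho_0]=0$. All multiples of $v$ then generate the same data. The expected loss is constant on this line, so (A1) fails.

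Suppose $\kappa>0$. Regard $F(t)=p_{t,\widehat w}-p_{t,w^*}$ as a vector in $\ell_1$. Measurement contracts the trace norm, so

$$
\|F^{(r)}(t)\|_1\le2(2B\Gamma/T)^r.
$$

Take $\tau=T/(1+4B\Gamma)$. The degree-$q_0$ Taylor remainder on $[0,\tau]$ is then at most $2^{-q_0}\le1/N$. We also have $\|F(t)\|_1\le2h_t(\widehat w)$ and $\|F'(0)\|_1\ge\kappa\|\widehat w-w^*\|$.

Apply Proposition 2 with degree $q_0$ and $\mathcal B=\emptyset$. Cauchy–Schwarz and Proposition 1 give

$$
\kappa\|\widehat w-w^*\|\le\sqrt K\Big(2\sqrt{14\bar c/N}+1/N\Big).
$$

Substituting $K$ completes the proof. $\square$

### B. Proof of Theorem 2

*Proof Outline.* The mean of $V$ has initial velocity $Aw$, and its covariance is bounded independently of $n$. This controls the polynomial-time estimator directly. It also shows that laws close in Hellinger distance give close means of $V$, which controls $\widehat w$.

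Let $\tau$ and $q$ be as in (3). Then $T/\tau\le C(1+JT)$ and $K/N\le CR_N$. Write $\Phi_w(t)$ for the mean of $V$ when the cells have law $p_{t,w}$.

**Proposition 3.** *For $w\in\mathcal W$, we have $\Phi_w'(0)=Aw$. On $[0,\tau]$, the function $\Phi_w$ is within $C/N$ of its degree-$q$ Taylor polynomial in Euclidean norm.*

**Proposition 4.** *For $w\in\mathcal W$ and $0\le t\le\tau$, we have $\operatorname{Cov}(V)\preceq CI$.*

*Part (a).* Work on the events of Propositions 1 and 2. Let $\mathcal B$ consist of the indices with $h_{t_i}(\widehat w)^2>1/(2k)$. Then $|\mathcal B|\le28k\bar cN_t/N$. By the assumption on $N$, this is at most $\nu/(4(q+1)^2)$. Proposition 2 holds for all such sets simultaneously, so it applies to $\mathcal B$.

Put $F=\Phi_{\widehat w}-\Phi_{w^*}$, and take $i\notin\mathcal B$ with $t_i\le\tau$. The two laws of $k$ independent cells have squared Hellinger distance at most $kh_{t_i}(\widehat w)^2\le1/2$. Apply Lemma 2(ii) to $u^\top V$ for each unit vector $u$. Proposition 4 yields

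$$
\|F(t_i)\|\le Ch_{t_i}(\widehat w).
$$

Proposition 3, inequality (5) and Cauchy–Schwarz now give

$$
\|A(\widehat w-w^*)\|\le C\sqrt K\Big(\frac1{N_t}\sum_ih_{t_i}(\widehat w)^2\Big)^{1/2}+\frac{C\sqrt K}N\le C\sqrt{\frac{K\bar c}N}.
$$

*Part (b).* Condition on times for which Proposition 2 holds, and take $\mathcal B=\emptyset$. Then $\widehat y=\sum_ib_i\bar V_i$. Propositions 3 and 4 give

$$
\|\mathbb E\widehat y-Aw^*\|\le\frac{C\sqrt K}N,\qquad
\operatorname{Cov}(\widehat y)\preceq\frac{C\sum_ib_i^2}{\lfloor N_c/k\rfloor}\,I\preceq\frac{CK}N\,I.
$$

Thus the second-moment matrix of $\widehat y-Aw^*$ is at most $CR_NI$. Multiplying on the left by $\Sigma^{-1}A^\top$ and on the right by its transpose proves the claim. $\square$

We also record an entrywise bound. Each $V_\alpha$ is bounded by $C$, and there are at most $(d^2n)^k$ entries. On the same event for the times, Hoeffding's inequality and a union bound give, with conditional probability at least $1-\delta$,

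$$
\|\widehat y-Aw^*\|_\infty\le C\sqrt{R_N\log(n/\delta)}. \tag{6}
$$

### C. Proof of Theorem 3

*Proof Outline.* For a pure product state, $v^\top\Sigma v$ is comparable to the energy variance of $H(v)$. This variance limits how fast the state moves, as in the quantum Cramér–Rao bound [15]. Part (a) applies Assouad's method in the eigenbasis of $\Sigma$. Part (b) uses a system that reveals one parameter only during a short transient.

For a pure product state, put

$$
\xi(v)=\big(H(v)-\langle\psi_0|H(v)|\psi_0\rangle\big)\psi_0.
$$

The *sector* of a set $S$ is the subspace in which the sites in $S$ are orthogonal to their initial vectors and all other sites are in their initial vectors. Let $\xi_S(v)$ be the component of $\xi(v)$ in this sector. It vanishes unless $1\le|S|\le k$. Let $A_S$ consist of the rows of $A$ with support $S$.

**Proposition 5.** *For a pure product state, $C^{-1}\|\xi_S(v)\|\le\|A_Sv\|\le C\|\xi_S(v)\|$. Hence $\|Av\|$ and $\|\xi(v)\|$ agree up to constants.*

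*Part (a).* Take $\lambda=\langle\psi_0|H(v)|\psi_0\rangle$ in (4). Applying it first at $w=0$ and then at general $w$ gives

$$
D_t(0,v)\le T\|\xi(v)\|,\qquad D_t(w,w+v)\le T\|\xi(v)\|+2T^2\|H(v)\|\,\|\xi(w)\|. \tag{7}
$$

Let $u_1,\dots,u_c$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\lambda_1,\dots,\lambda_c$. Put $v_l=c_0u_l/(T\sqrt{N\lambda_l})$. By Proposition 5, a small enough constant $c_0$ ensures $T\|\xi(v_l)\|\le1/(20\sqrt N)$.

Consider the cube of points $\sum_ls_lv_l$ with $s\in\{0,1\}^c$. For a fixed model, it lies in $\mathcal W$ when $N$ is large. The last term of (7) is $O(1/N)$ on its edges. Thus adjacent vertices satisfy $D_t\le1/(10\sqrt N)$ for large $N$.

The vectors $v_l$ are orthogonal for both $\|\cdot\|$ and $\|A\cdot\|$, and

$$
\sum_l\|v_l\|^2=\frac{c_0^2\operatorname{tr}\Sigma^{-1}}{T^2N},\qquad\sum_l\|Av_l\|^2=\frac{c_0^2\,c}{T^2N}.
$$

Lemma 3 proves both claims.

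*Part (b).* Take $\psi_0=|10\cdots0\rangle$ and $P_j=|0\rangle\langle1|_j\otimes|1\rangle\langle0|_{j+1}$. Define

$$
H_1=P_1+P_1^\dagger,\qquad H_2=\mathrm i(P_1-P_1^\dagger),\qquad H_3=X_n+\sum_{j=2}^{n-2}(P_j+P_j^\dagger).
$$

Then $\|\xi(v)\|=\|v\|$, so $\Sigma$ is comparable to $I$. Let $\mathcal W$ consist of the weights with norm and local strength at most $J$. It contains $w_\theta=\frac J2(\cos\theta,\sin\theta,1)$.

Let $W=\exp(-\mathrm i\theta|1\rangle\langle1|_1)$. Then $H(w_\theta)=WH(w_0)W^\dagger$, and $W$ fixes $\psi_0$ up to a phase. Therefore

$$
D_t(w_0,w_\theta)\le\|(W-I)\psi_t(w_0)\|\le|\theta|\,|a_n(t)|.
$$

Here $a_n(t)=\int e^{-\mathrm itJs/2}\,d\nu_n(s)$, where $\nu_n$ is the spectral measure at an endpoint of the path on $n-1$ vertices.

The odd moments of $\nu_n$ vanish, and each even moment eventually equals the corresponding Catalan number. Hence $\nu_n$ converges to the semicircle law on $[-2,2]$. That law has a bounded density, so Plancherel's theorem gives $\int_{\mathbb R}|a_\infty(t)|^2dt\le C/J$. By dominated convergence, for large enough $n$,

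$$
\mathbb E_tD_t(w_0,w_\theta)^2\le\frac{C\theta^2}{JT}.
$$

Choose $\theta^2=JT/(C'N)\le1$ with $C'$ a large constant. Since $\|w_\theta-w_0\|\ge J|\theta|/4$, Lemma 3 applied to these two points proves the claim. $\square$

### D. Proof of Theorem 4

*Proof Outline.* The block $A_{\{i,j\}}$ involves only $w_{ij}$ and $w_{ji}$. We bound its conditioning to get the upper bounds. For the cubic lower bound, we sort the genes by an angle and find a nearly invisible network inside each of many groups of six.

For a pure product state, let $\psi^{(j)}$ be the state of gene $j$, with Bloch vector $(x_j,y_j,z_j)$. Choose a unit vector $\psi^{(j)}_\perp$ orthogonal to it. Put

$$
\zeta_j=\langle\psi_\perp^{(j)}|Z|\psi^{(j)}\rangle,\qquad\chi_j=\langle\psi_\perp^{(j)}|Y|\psi^{(j)}\rangle.
$$

Both have modulus at most one. Each sector is one-dimensional, and

$$
\xi_{\{i,j\}}(v)=-\tfrac12\big(v_{ij}\zeta_i\chi_j+v_{ji}\chi_i\zeta_j\big). \tag{8}
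$$

*1. The staggered state.* Since $ZY=-\mathrm iX$, we have $\bar\zeta_j\chi_j=-y_jz_j-\mathrm ix_j$. As a real linear map from $\mathbb R^2$ to $\mathbb C$, (8) therefore has determinant $\Delta_{ij}/4$, where

$$
\Delta_{ij}=x_iy_jz_j-x_jy_iz_i.
$$

Its norm is at most one, so its smallest singular value is at least $|\Delta_{ij}|/4$. Proposition 5 gives

$$
\|A_{\{i,j\}}v\|^2\ge C^{-1}\Delta_{ij}^2\,(v_{ij}^2+v_{ji}^2). \tag{9}
$$

For the staggered state, $\Delta_{ij}=\sin(\pi(j-i)/n)/(2\sqrt2)$. Using $\sin(\pi r/n)\ge2\min\{r,n-r\}/n$, we get

$$
\operatorname{tr}\Sigma^{-1}\le C\sum_{i<j}\Delta_{ij}^{-2}\le Cn^3,\qquad\max_{i\ne j}\Delta_{ij}^{-2}\le Cn^2.
$$

Theorem 2(b) and Markov's inequality give the Euclidean bound. For the entrywise bound, estimate each pair $(w_{ij},w_{ji})$ by least squares from its nine entries of $\widehat y$, and use (6) and (9).

Since $T\epsilon\le JT$, we have $(1+JT)^3M\ge1+JT$. The stated sample sizes therefore cover the required number of bins, with at least two cells in each.

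*2. The dephased state.* Put $z=1/\sqrt2$, and consider the row with $E_\alpha=(Z_i-z)\otimes X_j$. Since $\mathrm i[Y,X]=2Z$, the coefficient of $v_{ij}$ is

$$
\big\langle\tfrac12(I-Z)(Z-z)\big\rangle\,\langle2Z\rangle=-(1-z^2)z.
$$

The coefficient of $v_{ji}$ vanishes because $\langle Y(Z-z)\rangle=\langle(Z-z)Y\rangle=0$. Hence $(Av)_\alpha=-v_{ij}/\sqrt8$ and $\Sigma\succeq I/8$. Theorem 2 gives the Euclidean bound for both estimators, and (6) gives the entrywise bound.

*3. Every pure product state.* Choose the phase of $\psi^{(j)}_\perp$ so that $\zeta_j$ is real. Write $\chi_j=\varrho_je^{\mathrm i\vartheta_j}$ with $\varrho_j\in[-1,1]$ and $\vartheta_j\in[0,\pi)$. Sort the genes by $\vartheta_j$, and form $g=\lfloor n/6\rfloor$ disjoint groups of six consecutive genes. Their angular ranges sum to less than $\pi$. Thus some $r\ge g/2$ of the groups have range at most $2\pi/g$.

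Each of these groups has $30$ internal weights. On a vector $u$ supported on these weights, impose the conditions

$$
u_{ij}\zeta_i\varrho_j+u_{ji}\varrho_i\zeta_j=0\ \ \text{for each pair},\qquad\xi_{\{j\}}(u)=0\ \ \text{for each gene}.
$$

These are $15+12=27$ homogeneous real linear equations, so they have a unit solution. By (8), it satisfies $|\xi_{\{i,j\}}(u)|\le\frac12|u_{ij}|\,|\vartheta_i-\vartheta_j|$. Hence $\|\xi(u)\|\le\pi/g$.

Let $u_1,\dots,u_r$ be these solutions. Consider the cube generated by the vectors $\beta u_l$, with $\beta=7\epsilon/\sqrt r$. Its vertices have norm at most $7\epsilon$ and strength at most $\sqrt{10}\,\beta$, so they lie in $\mathcal W_{B,J}$.

The groups are disjoint, so the operators $H(u_l)$ commute. By (7), vertices $w,w'$ that differ only in coordinate $l$ satisfy

$$
D_t(w,w')=D_t(0,\beta u_l)\le\pi T\beta/g.
$$

Lemma 3 therefore applies whenever $N\le rg^2M/(4900\pi^2)$. It gives squared error at least $49\epsilon^2/40$ with probability greater than $1/3$. This proves the bound $\Omega(n^3M)$.

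For entrywise recovery, use one group and $\beta=35\epsilon$. Apply Lemma 3 to the estimate restricted to that group. If $N\le g^2M/(350\pi)^2$, its squared error exceeds $30\epsilon^2$ with probability greater than $1/3$. In that case one of the $30$ entries has error greater than $\epsilon$.

*4. Every state.* Each term of the QHGM has norm one. By (4), changing one weight by $\beta$ gives $D_t\le T\beta$. The coordinate cube with side $\beta=7\epsilon/\sqrt c$ has norm at most $7\epsilon$ and strength at most $14\epsilon$. Lemma 3 gives $N=\Omega(cM)$. A single coordinate with $\beta=7\epsilon$ gives the entrywise bound.

*5. The uniform superposition.* Let $v_{12}=v_{23}=v_{31}=1$ and $v_{21}=v_{32}=v_{13}=-1$, with all other entries zero. Since $\sum_iv_{ij}=0$ for each $j$, we have $H(v)=-\frac12\sum_{i\ne j}v_{ij}Z_iY_j$.

The operators $Z_iY_j$ and $Y_iZ_j$ act identically on $|+\rangle^{\otimes n}$. As $v$ is antisymmetric, $H(v)|+\rangle^{\otimes n}=0$. Thus $\kappa=0$, and the networks $\pm2\epsilon v\in\mathcal W_{B,J}$ generate identical data. No estimate is within $\epsilon$ of both, in either norm. $\square$

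## References

[1] M. A. Sohail, R. R. Sudharshan, S. S. Pradhan, and A. Rao, "Quantum Hamiltonian-based generative modeling of single-cell transcriptomics for gene regulatory network inference," arXiv:2602.19496, 2026.

[2] A. Zubida, E. Yitzhaki, N. H. Lindner, and E. Bairey, "Optimal short-time measurements for Hamiltonian learning," arXiv:2108.08824, 2021.

[3] D. Stilck França, L. A. Markovich, V. V. Dobrovitski, A. H. Werner, and J. Borregaard, "Efficient and robust estimation of many-qubit Hamiltonians," *Nature Communications*, vol. 15, art. 311, 2024.

[4] A. Gu, L. Cincio, and P. J. Coles, "Practical black box Hamiltonian learning," arXiv:2206.15464, 2022.

[5] J. Haah, R. Kothari, and E. Tang, "Optimal learning of quantum Hamiltonians from high-temperature Gibbs states," *Proc. FOCS*, 2022.

[6] T. Zhou and W. Gong, "Optimal ansatz-free Hamiltonian learning in situ," arXiv:2606.19486, 2026.

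[7] C. Cedillo Vayson de Pradenne, J. Cotler, and H.-Y. Huang, "Learning Hamiltonians at long times," arXiv:2606.05690, 2026.

[8] W. Gong, M. Ma, S. Chen, J. Cotler, and H.-Y. Huang, "Out-of-control Hamiltonian learning," arXiv:2610.06709, 2026.

[9] W. H. Wong and X. Shen, "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," *Annals of Statistics*, vol. 23, 1995.

[10] L. Birgé and P. Massart, "Minimum contrast estimators on sieves: exponential bounds and rates of convergence," *Bernoulli*, vol. 4, 1998.

[11] A. Cohen, M. A. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," *Foundations of Computational Mathematics*, vol. 13, 2013.

[12] I. J. Good, "A new formula for cumulants," *Mathematical Proceedings of the Cambridge Philosophical Society*, vol. 78, 1975.

[13] B. Yu, "Assouad, Fano, and Le Cam," in *Festschrift for Lucien Le Cam*, Springer, 1997.

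[14] G. De Palma, M. Marvian, C. Rouzé, and D. Stilck França, "Limitations of variational quantum algorithms: a quantum optimal transport approach," arXiv:2204.03455, 2022.

[15] S. L. Braunstein and C. M. Caves, "Statistical distance and the geometry of quantum states," *Physical Review Letters*, vol. 72, 1994.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, 2012.

## Appendix

### A. Useful Lemmas

**Lemma 1 (Matrix Chernoff bound [16]).** *Let $M_i$ be independent positive semidefinite $m\times m$ matrices with $\|M_i\|\le R$ and $\sum_i\mathbb EM_i\succeq\nu I$. Then*

$$
\Pr\Big\{\lambda_{\min}\Big(\sum_iM_i\Big)\le\nu/2\Big\}\le m\,e^{-\nu/(8R)}.
$$

**Lemma 2 (Hellinger comparisons).** *Let $p,p'$ be laws on a finite set, and let $h=h(p,p')$.*

*(i) If $p\le bp'$ pointwise, then $\mathrm{KL}(p\|p')\le(2+\log b)h^2$ (see [10]).*

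*(ii) If $h^2\le1/2$ and a real statistic $G$ has variance at most $s^2$ under both laws, then $|\mathbb E_pG-\mathbb E_{p'}G|^2\le8s^2h^2$.*

*Proof.* For (i), put $x=\sqrt{p/p'}$ and integrate the following inequality against $p'$:

$$
2x^2\log x-x^2+1\le(2+2\log^+x)(x-1)^2.
$$

For $x\ge1$, the right side minus the left is $(x-1)(3x-1)-2(2x-1)\log x$. This is nonnegative because $2\log x\le x-1/x$. For $0<x\le1$, the difference divided by $x^2$ vanishes at $1$ and has derivative $-2(x-1)^2/x^3$. The case $x=0$ is immediate.

For (ii), let $\Delta$ be the difference of the means and $a$ their midpoint. Then

$$
|\Delta|=\Big|\sum(G-a)(\sqrt p+\sqrt{p'})(\sqrt p-\sqrt{p'})\Big|\le2h\sqrt{s^2+\Delta^2/4}.
$$

Square and rearrange. $\square$

**Lemma 3 (Assouad's method [13]).** *Let $v_1,\dots,v_r$ be nonzero vectors, orthogonal for an inner-product norm $\|\cdot\|_*$. Suppose the cube $\{w_0+\sum_ls_lv_l:s\in\{0,1\}^r\}$ lies in $\mathcal W$, and adjacent vertices satisfy $\mathbb E_tD_t^2\le1/(100N)$. Then for every estimator, based on any joint measurement, there is a vertex at which its squared error in $\|\cdot\|_*$ is at least $\frac1{40}\sum_l\|v_l\|_*^2$ with probability at least $0.35$.*

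*Proof.* Given the times, the purified $N$-copy states of adjacent vertices have overlap of modulus $\prod_i(1-D_{t_i}^2/2)^{N_c}$. Their trace distance is thus at most $(N_c\sum_iD_{t_i}^2)^{1/2}$. By Jensen's inequality, the laws of the full data are within $1/10$ in total variation.

Draw $s$ uniformly, and round each cube coordinate of the estimate to $0$ or $1$. Each bit is wrong with probability at least $0.45$. Let $Q\in[0,1]$ be the fraction of wrong bits, weighted by $\|v_l\|_*^2$. Then $\mathbb EQ\ge0.45$, so $\Pr\{Q\ge0.1\}\ge0.35$. Each wrong bit contributes at least $\|v_l\|_*^2/4$ to the squared error. $\square$

### B. Proof of Proposition 1

For $u\in\mathcal N$, define the upper bracket $\bar p_{t,u}(\mathbf m)=\sup_{\|v\|\le\eta}p_{t,u+v}(\mathbf m)$. The Dyson expansion gives

$$
\psi_t(u+v)=\psi_t(u)+\sum_{r\ge1}\ \sum_{a_1,\dots,a_r}v_{a_1}\cdots v_{a_r}\,\phi_{a_1\dots a_r},
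$$

where the vectors $\phi_{a_1\dots a_r}$ do not depend on $v$ and have norm at most $(\Gamma/\sqrt c)^r/r!$. Hence

$$
0\le\sqrt{\bar p_{t,u}(\mathbf m)}-\sqrt{p_{t,u}(\mathbf m)}\le\sum_{r\ge1}\eta^r\sum_{a_1,\dots,a_r}\|\Lambda_{\mathbf m}^{1/2}\phi_{a_1\dots a_r}\|.
$$

Taking the $\ell_2$ norm over $\mathbf m$ gives

$$
\big\|\sqrt{\bar p_{t,u}}-\sqrt{p_{t,u}}\big\|_2\le e^{\eta\sqrt c\,\Gamma}-1\le2/N.
$$

By Cauchy–Schwarz,

$$
\sum_{\mathbf m}\sqrt{\bar p_{t,u}(\mathbf m)\,p_{t,w^*}(\mathbf m)}\le1-\tfrac12h_t(u)^2+2/N.
$$

If $\widehat u=u$, the product of the ratios $\bar p_{t_i,u}/p_{t_i,w^*}$ over all observed cells is at least one, because $\widehat w$ maximizes the likelihood. Markov's inequality for the square root of this product gives

$$
\Pr\{\widehat u=u\}\le\exp\Big(2-\frac{N_c}2\sum_ih_{t_i}(u)^2\Big).
$$

Sum over the net points with $N_c\sum_ih_{t_i}(u)^2>4+2\bar c$. The total is at most $|\mathcal N|e^{-\bar c}\le\delta$. Since $\bar c\ge1$, the first bound follows. The second follows from $h_t(\widehat w)\le h_t(\widehat u)+1/N$, which is a consequence of (4). $\square$

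### C. Proof of Proposition 2

Let $\varphi_0,\dots,\varphi_q$ be the Legendre polynomials, normalized to be orthonormal for the uniform law on $[0,\tau]$. On this interval $|\varphi_r|\le\sqrt{2r+1}$, and $|\varphi_r'(0)|=\sqrt{2r+1}\,r(r+1)/\tau$. The vector $\varphi=(\varphi_0,\dots,\varphi_q)^\top$ therefore satisfies

$$
\|\varphi(t)\|^2\le(q+1)^2,\qquad\|\varphi'(0)\|^2\le(q+1)^6/\tau^2.
$$

The matrix $\sum_{t_i\le\tau}\varphi(t_i)\varphi(t_i)^\top$ has mean $\nu I$. By Lemma 1, it is at least $\nu I/2$ with probability at least $1-\delta$. Deleting any admissible set $\mathcal B$ leaves a matrix $G\succeq\nu I/4$.

On the remaining indices, put $b_i=\varphi(t_i)^\top G^{-1}\varphi'(0)$. These are the least-squares derivative weights. They satisfy $\sum_ib_i\varphi(t_i)=\varphi'(0)$, so they are exact on polynomials of degree at most $q$. Moreover,

$$
\sum_ib_i^2=\varphi'(0)^\top G^{-1}\varphi'(0)\le K/N_t.
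$$

Hence $\sum_i|b_i|\le\sqrt K$, which proves (5). $\square$

### D. Proof of Proposition 3

Fix a word $\alpha$ with support $S$ of size $\ell$. Replace each $f_{\alpha_j}$ by $f_{\alpha_j}-\operatorname{tr}(\rho^{(j)}\sigma_{\alpha_j})$. For $\ell\ge2$, this leaves $V_\alpha$ unchanged because $\sum_r\omega^r=0$. For $\ell=1$, it shifts $V_\alpha$ by a constant. Up to that constant, independence of the cells gives

$$
\Phi_w(t)_\alpha=\frac1\ell\sum_{r:S\to\{1,\dots,\ell\}}\operatorname{Re}\big(\omega^{\sum_jr(j)}\big)\prod_{s=1}^\ell\operatorname{tr}\big(\rho_t(w)\,E_{\alpha|r^{-1}(s)}\big). \tag{10}
$$

Here $\alpha|R$ is the restriction of $\alpha$ to $R$, and the empty word gives $I$.

Every factor with a nonempty word vanishes at $t=0$. Only the $\ell$ constant maps $r$ therefore contribute to the first derivative. Each has coefficient one, so $\Phi_w'(0)_\alpha=(Aw)_\alpha$.

For the remainder, we use the standard bound on nested commutators. Let $O$ act on at most $k$ sites. After $l-1$ commutators with local terms, each resulting operator acts on at most $kl$ sites. The next commutator multiplies the sum of the norms by at most $2klJ$. Hence

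$$
\|\operatorname{ad}_{H(w)}^r(O)\|\le(2kJ)^r\,r!\,\|O\|.
$$

Each factor in (10) thus extends to an entire function bounded by $C$ on the disc of radius $2\tau\le1/(4kJ)$. By Cauchy's estimates, each coordinate of the Taylor remainder is at most $C2^{-q}$ on $[0,\tau]$. There are at most $(d^2n)^k$ coordinates, so (3) gives the claim. $\square$

### E. Proof of Proposition 4

Fix $\ell\le k$ and $\omega=e^{2\pi\mathrm i/\ell}$. For any word $\alpha$, put

$$
g_\alpha=\prod_{j\in\operatorname{supp}\alpha}\ \sum_{r=1}^\ell\omega^rf_{\alpha_j}(m_r^{(j)}).
$$

Call $G=\sum_{|\alpha|=s}u_\alpha g_\alpha$, with real $u_\alpha$, a *form of degree $s$*. We prove by induction on $s\le\ell$ that

$$
\operatorname{Var}G:=\mathbb E|G-\mathbb EG|^2\le C\|u\|^2. \tag{11}
$$

The cases $s=\ell$, for $\ell=1,\dots,k$, imply the proposition.

A cyclic shift of the $\ell$ cells preserves their law and multiplies a form of degree $s$ by $\omega^s$. Forms of degree $1,\dots,\ell-1$ therefore have mean zero. Forms of degree zero are constants. In the induction step, we may thus use $\mathbb E|G'|^2\le C\|u'\|^2$ for every form $G'$ of lower degree with coefficients $u'$.

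*Step 1: Variance and commutators.* Purify each $\rho^{(j)}$, and realize each POVM as a projective measurement with a local ancilla. Merge the $\ell$ copies of site $j$ and their ancillas into one site. The initial state is now a pure product state. The enlarged Hamiltonian $H'=\sum_SH'_S$ is $k$-local and has strength at most $kJ$. Each $g_\alpha$ is a function of commuting single-site measurements, and hence an operator on $\operatorname{supp}\alpha$.

Let $\psi$ be the state at time $t$. Let $Q_i$ project onto the orthogonal complement of the initial vector at site $i$, and put $Q_i(t)=e^{-\mathrm itH'}Q_ie^{\mathrm itH'}$. Then $Q_i(t)\psi=0$ and $\sum_iQ_i(t)\succeq I-|\psi\rangle\langle\psi|$. Consequently,

$$
\operatorname{Var}G\le\sum_i\|Q_i(t)G\psi\|^2=\sum_i\|[Q_i(t),G]\psi\|^2. \tag{12}
$$

*Step 2: One local commutator.* Put $e_j=\sum_{\alpha:\alpha_j\ne0}u_\alpha^2$, so that $\sum_je_j\le k\|u\|^2$. Let $O$ be supported on a set $R$. Write $G=\sum_\beta g_\beta G_\beta$, where $\beta$ ranges over words supported in $R$ with $|\beta|\le s$. Each $G_\beta$ is a form of degree $s-|\beta|$ supported outside $R$. Then

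$$
[O,G]=\sum_{\beta\ne0}[O,g_\beta]\,G_\beta.
$$

There are at most $(d^2|R|)^k$ terms, and $\|g_\beta\|\le C$. The induction hypothesis bounds each $\|G_\beta\psi\|^2=\mathbb E|G_\beta|^2$. Cauchy–Schwarz gives

$$
\|[O,G]\psi\|^2\le C\|O\|^2\,|R|^k\sum_{j\in R}e_j. \tag{13}
$$

*Step 3: Summing the expansion.* A *chain* of length $r$ is a sequence $\gamma=(i;S_1,\dots,S_r)$ in which each $S_l$ meets $\{i\}\cup S_1\cup\dots\cup S_{l-1}$. Its root is $i$. Its support and weight are

$$
R_\gamma=\{i\}\cup S_1\cup\dots\cup S_r,\qquad W_\gamma=\prod_{l=1}^r2\|H'_{S_l}\|.
$$

Note that $|R_\gamma|\le k(r+1)$. The operator $\operatorname{ad}_{H'}^r(Q_i)$ is a sum over the chains of length $r$ rooted at $i$. The term for $\gamma$ is supported on $R_\gamma$ and has norm at most $W_\gamma$.

With $\theta=2k^2J$, the chains of length $r$ satisfy, for all sites $i$ and $j$,

$$
\sum_{\gamma\text{ rooted at }i}W_\gamma\le\theta^r\,r!,\qquad\sum_{\gamma:\ j\in R_\gamma}W_\gamma\le\theta^r(r+1)!. \tag{14}
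$$

The first bound holds because the $l$-th extension multiplies the total weight by at most $\theta l$.

For the second, let $M_r$ be the maximum of the sum over $j$, so $M_0=1$. If $j\in R_\gamma$, there are two cases. In the first, the prefix of length $r-1$ already contains $j$. These chains contribute at most $\theta rM_{r-1}$. In the second, $j\in S_r$ and the prefix contains one of the at most $k$ sites of $S_r$. These contribute at most $\theta M_{r-1}$. Thus $M_r\le\theta(r+1)M_{r-1}$, which proves (14).

Apply (13) to each chain, and then Cauchy–Schwarz with weights $W_\gamma$. By (14),

$$
\begin{aligned}
\sum_i\|[\operatorname{ad}_{H'}^r(Q_i),G]\psi\|^2
&\le C(r+1)^k\,\theta^r r!\sum_\gamma W_\gamma\sum_{j\in R_\gamma}e_j\\
&\le C(r+1)^{k+1}\,(\theta^rr!)^2\,\|u\|^2.
\end{aligned}
$$

Finally, insert $Q_i(t)=\sum_r(-\mathrm it)^r\operatorname{ad}_{H'}^r(Q_i)/r!$ into (12). Since $\theta t\le1/4$, Minkowski's inequality gives

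$$
\sqrt{\operatorname{Var}G}\le C\|u\|\sum_{r\ge0}(r+1)^{(k+1)/2}\,4^{-r}\le C\|u\|.
$$

This proves (11). The induction has at most $k$ steps, so the final constant is independent of $n$. $\square$

### F. Proof of Proposition 5

If $\alpha$ has support $S$, then $E_\alpha\psi_0$ lies in the sector of $S$ and has norm at most $2^k$. Hence

$$
|(Av)_\alpha|=2\,\big|\operatorname{Im}\langle\xi_S(v)|E_\alpha\psi_0\rangle\big|\le2^{k+1}\|\xi_S(v)\|.
$$

There are at most $d^{2k}$ such words, which gives the upper bound.

For the lower bound, extend each initial vector $\psi^{(j)}$ to an orthonormal basis. Let $|b\rangle$ be a product basis vector in the sector of $S$, with factors $b_j$ on $S$. Put $O_b=\bigotimes_{j\in S}|\psi^{(j)}\rangle\langle b_j|$. Then $O_b\psi_0=0$ and $\langle\psi_0|O_b=\langle b|$, so

$$
\operatorname{tr}\big(\rho_0\,\mathrm i[H(v),O_b]\big)=-\mathrm i\,\langle b|\xi(v)\rangle.
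$$

Each factor of $O_b$ is traceless and has mean zero in $\rho^{(j)}$. It is therefore a combination of the centered matrices $\sigma_l-\operatorname{tr}(\rho^{(j)}\sigma_l)I$, with complex coefficients bounded by $C$. Thus $O_b$ is a combination, with bounded coefficients, of the $E_\alpha$ with support $S$. It follows that $|\langle b|\xi(v)\rangle|\le C\|A_Sv\|$. Summing the squares over the at most $d^k$ choices of $b$ completes the proof. $\square$
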